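\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\begin{pf}}{\hspace{\fill} \qed \end{pf}}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}

\begin{document}

\begin{frontmatter}

\title{Inherently Robust Improvement on the Steady State in Economic Model
Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Economic model predictive control (MPC) with a terminal cost and constraint
performs no worse than its reference steady state. We ask when it performs
strictly better, and whether this surplus survives small disturbances.
Suppose that the terminal cost decrease is strict on a Lyapunov sublevel set,
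and that some open-loop plan from the steady state, ending strictly inside
this set, is cheaper than remaining at the steady state. Consider a smooth
system with an invertible state Jacobian, polytopic input constraints, and an
unsaturated input direction that moves the state. We prove that, for almost
every perturbation of a smooth stage cost in an arbitrarily small family,
these conditions imply that the unmodified controller beats the steady state
by a positive margin. The margin holds for all feasible initial states and
all sufficiently small disturbances and optimization errors. A smooth
counterexample shows that ``almost every'' cannot be removed. We also give
conditions, and a small change to the objective, that yield a
horizon-independent margin without perturbing the stage cost.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A main reason to use economic model predictive control (MPC) on a
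nondissipative problem is that dynamic operation can be cheaper than every
steady state. The theory of the standard controller does not promise this
benefit. With a terminal cost and constraint designed around a steady state,
the closed-loop average cost is \emph{no worse} than the cost of that steady
state \citep{angeli2012,amrit2011}. \citet{mcallister2024} makes this bound
inherently robust by taking the terminal set from a Lyapunov function that is
separate from the terminal cost. Small disturbances then preserve feasibility
and add a small term to the bound. Simulations in that paper suggest more:
the advantage of dynamic operation persists under disturbances.

Later guarantees are also of the ``no worse'' type. They compare the
controller with an adaptively chosen steady state \citep{degner2024} or with
a given policy \citep{msaad2026}. Bounds below the steady-state cost require
a better reference, a different controller, or another form of
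dissipativity. The terminal conditions can be built around a known optimal
regime \citep{dong2018,mair2026} or around a periodic reference that is
optimized online \citep{kohler2020}. Without terminal conditions, strict
periodic dissipativity and controllability give near-optimal performance for
multi-step and linearly discounted schemes \citep{muller2016,schwenkel2024},
and in special cases for the one-step scheme \citep{kohler2018}. We are not
aware of a general result showing that the standard controller, designed
around a steady state, does strictly better than that steady state.

There is a known obstacle. A plan may wait one step and then collect a
profit, and a controller that selects this plan at every step waits forever
\citep[Example~4]{muller2016}. Thus, an open-loop profit need not produce any
closed-loop profit.

\textbf{Contribution:} We show that this obstacle is exceptional for the
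terminal conditions of \citet{mcallister2024}, provided that the terminal
cost decrease is strict. Call a horizon \emph{profitable} if some plan from
the steady state ends strictly inside the terminal set and is cheaper than
remaining at the steady state.
\begin{enumerate}
\item For smooth, locally invertible systems with polytopic input constraints
and an unsaturated input direction (Assumption~\ref{as:smooth}), and for
almost every small perturbation of the stage cost, each profitable horizon
gives a strict and inherently robust improvement from all feasible initial
states (Theorem~\ref{thm:generic}). For these costs, either the problem is
dissipative or every sufficiently long horizon gives such an improvement.
\item For exceptional smooth costs, an arbitrarily small constant disturbance
can erase the whole improvement (Proposition~\ref{prop:fragile}).
\item If at most one optimal one-step plan ends exactly at the steady state,
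no perturbation is needed and the margin is independent of the horizon
(Theorem~\ref{thm:uniform}). If the reference input is the cheapest one that
holds the reference state, an arbitrarily small penalty on the last predicted
states gives the same conclusion for merely continuous problems
(Theorem~\ref{thm:ramp}).
\end{enumerate}
The admissible size of the disturbance may depend on the horizon, and we do
not claim that the controller attains the optimal average cost. For a version
of the reactor example in \citet{mcallister2024}, we compute a margin and a
disturbance bound that hold for all horizons.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $A'$ for the
transpose, and $f_x,f_u$ for partial Jacobians. The class $\calK$ consists of
the continuous, strictly increasing functions on $\bbR_{\geq0}$ that vanish
at zero. Countable sets may be finite or empty. A polytope counts as one of
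its own faces, and a vector is orthogonal to a face if it is orthogonal to
all differences of points in that face.

\section{Problem formulation and preliminaries}

The plant is
\begin{equation*}
x^+=f(x,u,w) \qquad f:\bbX\times\bbU\times\bbW\rightarrow\bbX
\end{equation*}
with $\bbX\subseteq\bbR^n$, $\bbU\subseteq\bbR^m$, and stage cost
$\ell:\bbX\times\bbU\rightarrow\bbR$. Predictions use $f(x,u):=f(x,u,0)$. As
in \citet{mcallister2024}, desired state constraints enter only through
penalties in $\ell(\cdot)$. We shift coordinates and costs so that the
reference steady state is $(x_s,u_s)=(0,0)$ and $\ell(0,0)=0$. Beating the
steady state therefore means achieving a negative average cost.

A \emph{plan} of length $N\geq1$ is a point $z=(x,\bfu)\in\bbX\times\bbU^N$.
Its states are $x(0)=x$ and $x(k+1)=f(x(k),u(k))$. Its \emph{pairs} are
$y(k):=(x(k),u(k))$ for $0\leq k<N$, and its \emph{tails} are the plans
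formed by its last pairs. Its cost is
\begin{equation*}
V_N(z):=\sum_{k=0}^{N-1}\ell(x(k),u(k))+V_f(x(N))
\end{equation*}
The terminal set is $\bbX_f:=\{x\in\bbX\mid V_s(x)\leq\tau\}$, in which
$\tau>0$ and $V_s(\cdot)$ is a Lyapunov function specified below. A plan is
\emph{feasible} if $V_s(x(N))\leq\tau$ and \emph{interior} if
$V_s(x(N))<\tau$. Let $\calZ_N$ be the set of feasible plans, $\calX_N$ the
set of their initial states, and $V_N^0(x)$ the least cost of a feasible plan
from $x$. A feasible plan is \emph{$\delta$-optimal} if
$V_N(z)\leq V^0_N(x)+\delta$.

We allow disturbances, optimization errors, and arbitrary choices among
minimizers.

\begin{defn}[$\delta$-trajectory]
A $\delta$-trajectory is a sequence of $\delta$-optimal plans
$z_t=(x_t,\bfu_t)\in\calZ_N$, $t\geq0$, such that
$x_{t+1}=f(x_t,u_t(0),w_t)$ for some $w_t\in\bbW$ with $|w_t|\leq\delta$.
\end{defn}

\begin{defn}[Robust surplus]
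Define
\begin{equation*}
J_N(\delta):=\sup\ \limsup_{T\rightarrow\infty}\frac1T\sum_{t=0}^{T-1}
\ell(x_t,u_t(0))
\end{equation*}
in which the supremum is over all $\delta$-trajectories. The robust surplus
is $\eta_N:=-\lim_{\delta\downarrow0}J_N(\delta)$.
\end{defn}

The limit exists because $J_N(\cdot)$ is nondecreasing. If $\eta_N>0$, there
is a $\delta>0$ such that every $\delta$-trajectory, from every state in
$\calX_N$, has average cost at most $-\eta_N/2$.

\begin{defn}[Profitable horizon]
The horizon $N$ is profitable if there is an interior plan $(0,\bfu)$ with
$V_N(0,\bfu)<0$.
\end{defn}

A single open-loop plan, not necessarily optimal, certifies that a horizon is
profitable. Our question is whether this certificate implies $\eta_N>0$.

\section{Main technical results}

\begin{assum}[Continuity]\label{as:cont}
The functions $f(\cdot)$ and $\ell(\cdot)$ are continuous, $f(0,0)=0$, and
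$\ell(0,0)=0$. The set $\bbX$ is closed, $\bbU$ and $\bbW$ are compact, and
all three contain the origin.
\end{assum}

\begin{assum}[Terminal cost and constraint]\label{as:term}
The functions $V_s:\bbX\rightarrow\bbR_{\geq0}$ and
$V_f:\bbX\rightarrow\bbR$ are continuous and vanish at the origin. Each
$\calX_N$ is bounded. There exist $\kappa_f:\bbX_f\rightarrow\bbU$,
$\alpha(\cdot)\in\calK$, and $\mu\geq0$ such that
\begin{align}
V_s(x^+)&\leq V_s(x)-\alpha(|x|)\label{eq:Vs}\\
V_f(x^+)&\leq V_f(x)-\ell(x,\kappa_f(x))-\mu\alpha(|x|)\label{eq:Vf}
\end{align}
for all $x\in\bbX_f$ and $x^+=f(x,\kappa_f(x))$.
\end{assum}

The robust terminal conditions of \citet{mcallister2024} give \eqref{eq:Vs}
and \eqref{eq:Vf} with $\mu=0$. Replacing $V_f$ by $V_f+\mu V_s$ then gives
\eqref{eq:Vf} for any chosen $\mu>0$. We call the decrease \emph{strict} if
$\mu>0$.

Under these assumptions, $\calZ_N$, $\calX_N$, and $\bbX_f\subseteq\calX_1$
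are compact. The continuous function $V_s(x)-\alpha(|x|)$ is less than $\tau$
everywhere on $\bbX_f$, so
\begin{equation}\label{eq:inside}
\sup_{x\in\bbX_f}V_s(f(x,\kappa_f(x)))<\tau
\end{equation}
In particular, appending $\kappa_f(x(N))$ to a feasible plan gives an
interior plan of length $N+1$ whose cost is no larger.

\subsection{Nonnegative surplus and dissipativity}

The first lemma is the candidate argument of \citet{mcallister2024}, with the
terminal slack retained.

\begin{lem}[Cost decrease]\label{lem:dec}
Let Assumptions~\ref{as:cont} and \ref{as:term} hold. Let
$\kappa:\bbX_f\rightarrow\bbU$ satisfy \eqref{eq:inside} in place of
$\kappa_f$, and define
\begin{equation*}
d(x):=V_f(x)-\ell(x,\kappa(x))-V_f(f(x,\kappa(x)))
\end{equation*}
For each $N$ there exist $\bar\delta_N>0$ and $\gamma_N(\cdot)\in\calK$ such
that $f(x,u(0),w)\in\calX_N$ for all $z\in\calZ_N$ and
$|w|\leq\bar\delta_N$, and
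\begin{multline}\label{eq:dec}
V_N(z_{t+1})\leq V_N(z_t)-\ell(x_t,u_t(0))\\-d(x_t(N))+\gamma_N(\delta)
\end{multline}
along every $\delta$-trajectory with $\delta\leq\bar\delta_N$.
\end{lem}

\begin{proof}
For $z\in\calZ_N$, let $z^+(w)$ be the plan with initial state $f(x,u(0),w)$
and inputs $(u(1),\dots,u(N-1),\kappa(x(N)))$. The plan $z^+(0)$ ends at
$f(x(N),\kappa(x(N)))$ and
\begin{equation}\label{eq:shift}
V_N(z^+(0))=V_N(z)-\ell(x,u(0))-d(x(N))
\end{equation}
The cost of the plan $(f(x,u,w),\bfv)$ and the value of $V_s$ at its terminal
state are uniformly continuous in $(x,u,w,\bfv)$ on
$\calX_N\times\bbU\times\bbW\times\bbU^N$. By \eqref{eq:inside}, there is a
$\bar\delta_N>0$ such that $z^+(w)$ is feasible for all $z\in\calZ_N$ and
$|w|\leq\bar\delta_N$. Also, $V_N(z^+(w))\leq V_N(z^+(0))+\sigma_N(|w|)$ for
some $\sigma_N(\cdot)\in\calK$. Since $z_{t+1}$ is $\delta$-optimal,
\eqref{eq:dec} holds with $\gamma_N(\delta):=\sigma_N(\delta)+\delta$.
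\end{proof}

For $\kappa=\kappa_f$ we have $d(x)\geq\mu\alpha(|x|)\geq0$. As $V_N$ is
bounded on $\calZ_N$, averaging \eqref{eq:dec} recovers the known guarantee
$\eta_N\geq0$.

Let $\calR$ be the set of states in $\bigcup_N\calX_N$ that the nominal model
can reach from the origin. We call the problem \emph{dissipative on $\calR$}
if some $S:\calR\rightarrow\bbR$ satisfies
\begin{equation}\label{eq:diss}
S(f(x,u))\leq S(x)+\ell(x,u)
\end{equation}
whenever $u\in\bbU$ and $x,f(x,u)\in\calR$. The next lemma uses the required
supply of \citet{willems1972}. See \citet{muller2015} for related converse
results.

\begin{lem}[Profit and dissipativity]\label{lem:profit}
Let Assumptions~\ref{as:cont} and \ref{as:term} hold. Then $V_N^0(0)\leq0$
for all $N$, and:
\begin{enumerate}
\item[(a)] If $V_N^0(0)=0$, then $\eta_N=0$.
\item[(b)] If $V_N^0(0)<0$, then every longer horizon is profitable.
\item[(c)] If $V_N^0(0)=0$ for all $N$, then the problem is dissipative on
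$\calR$. The converse holds if $S(\cdot)$ is continuous at the origin.
\end{enumerate}
\end{lem}

\begin{proof}
The zero plan is feasible and costs zero. If it is optimal, repeating it
gives a $0$-trajectory, which proves (a). Appending $\kappa_f$ proves (b).

For (c), let $S(x)$ be the infimum of the accumulated stage cost over nominal
paths from $0$ to $x$. If $x\in\calR\cap\calX_N$, any such path can be
continued by an optimal plan, and the total cost is nonnegative. Hence
$S(x)\geq-V_N^0(x)$ is finite, and \eqref{eq:diss} follows by extending paths
by one step. Conversely, extend a feasible plan $z=(0,\bfu)$ to length $L$
with $\kappa_f$. All its states are in $\calR$, so
$V_N(z)\geq S(x(L))-S(0)+V_f(x(L))$. By \eqref{eq:Vs}, $x(L)\rightarrow0$ as
$L\rightarrow\infty$, and thus $V_N(z)\geq0$.
\end{proof}

\subsection{Inherently robust surplus}

\begin{assum}[Smooth and locally invertible]\label{as:smooth}
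The nominal model and the stage cost extend to an open set containing
$\bbX\times\bbU$, on which they have locally Lipschitz first derivatives. The
matrix $f_x(x,u)$ is invertible on $\bbX\times\bbU$. The set $\bbU$ is a
convex polytope, and there is an $e\in\bbR^m$ with $\pm e\in\bbU$ and
$Be\neq0$, in which $B:=f_u(0,0)$.
\end{assum}

The Jacobian $f_x$ is always invertible for a sampled smooth differential
equation. The assumption admits penalties that are quadratic in the violation
of a smooth constraint, and it allows some inputs to be saturated at the
steady state.

For $\varepsilon>0$, we perturb the stage cost to
\begin{equation}\label{eq:family}
\ell_\theta(y):=\ell(y)+\varepsilon\sum_{\beta}\theta_\beta
\frac{y^\beta}{\beta!}\qquad y=(x,u)
\end{equation}
in which $\beta$ ranges over the multi-indices of total degree at least three
and $\theta_\beta\in[-1,1]$. ``Almost every $\theta$'' refers to independent,
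uniformly distributed coefficients. The series and its derivatives converge
uniformly in $\theta$ and locally uniformly in $y$. Thus, the perturbation is
analytic and is $O(\varepsilon)$ in each $C^k$ norm on compact sets. It
vanishes at the steady state together with its gradient and Hessian.

\begin{thm}[Generic robust surplus]\label{thm:generic}
Let Assumptions~\ref{as:cont} and \ref{as:smooth} hold, and fix
$\varepsilon>0$ and $p\in\bbR^n$. For almost every $\theta$, the stage cost
$\ell_\theta(\cdot)$ has the following property. For every terminal cost and
constraint that satisfy Assumption~\ref{as:term} with $\mu>0$ and
\begin{equation}\label{eq:p}
V_f(x)=p'x+o(|x|)
\end{equation}
we have $\eta_N>0$ for every profitable horizon $N$.
\end{thm}

Together with Lemma~\ref{lem:profit}, Theorem~\ref{thm:generic} leaves two
possibilities for these costs:
\begin{enumerate}
\item The problem is dissipative on $\calR$ and $\eta_N=0$ for all $N$.
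\item There is a least $N_0$ with $V^0_{N_0}(0)<0$. Then $\eta_N=0$ for
$N<N_0$ and $\eta_N>0$ for $N>N_0$.
\end{enumerate}
The horizon $N_0$ is also covered unless all plans of negative cost from the
origin end on $V_s(x)=\tau$. The controller needs no information about the
better operating regime, and that regime need not be periodic.

\begin{rem}[Standard design]\label{rem:design}
For twice continuously differentiable data and a stabilizable interior steady
state, \citet{amrit2011} and \citet{mcallister2024} use $\kappa_f(x)=Kx$ and
a linear-quadratic terminal cost. The latter takes a quadratic $V_s$ and
$V_f(x)=p'x+x'Px+\tilde\mu V_s(x)$. The vector $p$ makes
$\ell(x,Kx)+p'(f(x,Kx)-x)=O(|x|^2)$, and \eqref{eq:Vs} holds with a quadratic
$\alpha(\cdot)$ for small $\tau$. Hence, \eqref{eq:Vf} is strict for large
$\tilde\mu$. The perturbation in \eqref{eq:family} is $O(|y|^3)$ uniformly in
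$\theta$, so one such design serves all $\theta$.
\end{rem}

The proof has three parts. If $\eta_N=0$, strictness forces the recurrent
plans to end \emph{exactly} at the steady state, which fixes both their
terminal state and their terminal costate. Generically, only countably many
plans satisfy the resulting optimality conditions, so the closed loop
contains a cycle of total cost zero. Generically, such a cycle can only wait
at the steady state, and waiting there is not optimal. Perturbing the cost to
control invariant measures is an idea from \citet{mane1996}. Our measures do
not minimize the average cost, and we use a transversality argument.

\begin{defn}[Landing plan]
A plan $z=(x,\bfu)$ of length $N$ is a landing plan if $x(N)=0$ and
$V_N(z)\leq V_N(x,\bfv)$ for every interior plan $(x,\bfv)$ of length $N$.
\end{defn}

We compare only with interior plans because $V_N^0(\cdot)$ may be
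discontinuous.

\begin{lem}[Limits and tails]\label{lem:landing}
Let Assumptions~\ref{as:cont} and \ref{as:term} hold.
\begin{enumerate}
\item[(a)] If $z$ is a limit of $\delta_j$-optimal plans with
$\delta_j\rightarrow0$, and $x(N)=0$, then $z$ is a landing plan.
\item[(b)] Tails of $\delta$-optimal plans are $\delta$-optimal, and tails of
landing plans are landing plans.
\item[(c)] If a landing plan of length $N\geq2$ has last pair $(0,0)$,
deleting that pair gives a landing plan.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), let $z_j=(x_j,\bfu_j)\rightarrow z$ and let $(x,\bfv)$ be interior.
For large $j$, the plan $(x_j,\bfv)$ is feasible, so
$V_N(z_j)\leq V_N(x_j,\bfv)+\delta_j$. Now take the limit. For (b), replace
the tail by a competing tail. For (c), the deletion does not change the cost.
A cheaper interior plan of length $N-1$ could be extended with $\kappa_f$ to
a cheaper interior plan of length $N$.
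\end{proof}

\begin{lem}[Zero-cost cycle]\label{lem:cycle}
Let Assumptions~\ref{as:cont} and \ref{as:term} hold with $\mu>0$. Suppose
that $\eta_N=0$ and that there are countably many landing plans of length
$N$. Then there are pairs $(\xi_i,v_i)$, $i=1,\dots,r$, with $r\geq1$, each
the first pair of a landing plan of length $N$, such that
\begin{equation*}
f(\xi_i,v_i)=\xi_{i+1},\quad \xi_{r+1}=\xi_1,\quad
\sum_{i=1}^r\ell(\xi_i,v_i)=0
\end{equation*}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:dec} with $\kappa=\kappa_f$ and let
$\delta_j:=\min\{\bar\delta_N,1/j\}$. Since $J_N(\delta_j)\geq0$, there exist
a $\delta_j$-trajectory and a time $T_j\geq j$ such that the average stage
cost over the first $T_j$ steps is at least $-1/j$. Let $\nu_j$ be the
empirical distribution of these $T_j$ plans. As $\calZ_N$ is compact, a
subsequence converges weakly to a probability measure $\nu$. The choice of
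$T_j$ and the average of \eqref{eq:dec} give
\begin{equation*}
0\leq\int\ell(x,u(0))\,d\nu\leq-\mu\int\alpha(|x(N)|)\,d\nu
\end{equation*}
Both integrals are therefore zero, and $x(N)=0$ on the support of $\nu$. Each
point of this support is a limit of points in the supports of the $\nu_j$. By
Lemma~\ref{lem:landing}(a), it is a landing plan. Hence, $\nu$ is purely
atomic.

For any continuous $h:\calX_N\rightarrow\bbR$, the sum of
$h(x_{t+1})-h(x_t)$ telescopes. Also, $h(x_{t+1})-h(f(x_t,u_t(0)))$ tends to
zero uniformly as $\delta_j\rightarrow0$. Therefore,
\begin{equation}\label{eq:balance}
\int h(f(x,u(0)))\,d\nu=\int h(x)\,d\nu
\end{equation}
Regard each atom $z$ of $\nu$ as a directed edge from $x$ to $f(x,u(0))$ with
weight $\nu(\{z\})>0$. By \eqref{eq:balance}, $x$ and $f(x,u(0))$ have the
same distribution. Thus, the incoming and outgoing weights agree at every
vertex.

All landing plans from a vertex $x$ have the same cost $\Lambda(x)$, because
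landing plans are interior. The function $\Lambda(\cdot)$ is bounded. For an
edge $z$ from $x$ to $x^+$, the inputs $(u(1),\dots,u(N-1),0)$ define an
interior plan from $x^+$. Hence,
\begin{equation}\label{eq:edge}
\Lambda(x)-\Lambda(x^+)-\ell(x,u(0))\geq0
\end{equation}
The left side has integral zero, so equality holds on every edge. Every
directed cycle therefore has total stage cost zero.

It remains to find a cycle. Choose an edge from $x$ to $x^+$, and let $C$
contain $x^+$ and all vertices reachable from it. No edge leaves $C$. The
total weight is finite, so summing the balance of weights over $C$ shows that
no edge enters $C$. Thus $x\in C$, and the chosen edge lies on a cycle.
\end{proof}

We next record a Lipschitz form of the standard parametric transversality
argument. We use the area formula \citep[Section~3.3]{evans1992}: for a cube
$Q\subset\bbR^k$ and a Lipschitz map $\Phi:Q\rightarrow\bbR^k$,
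\begin{equation}\label{eq:area}
\int_{\bbR^k}\#\Phi^{-1}(b)\,db=\int_Q|\det D\Phi(v)|\,dv<\infty
\end{equation}
The parameters $\theta$ carry the compact product topology.

\begin{lem}[Regular zeros]\label{lem:sard}
Let $O\subseteq\bbR^k$ be open, with $k\geq0$. Let
$G(v,\theta)=G_0(v)+\sum_\beta\theta_\beta G_\beta(v)\in\bbR^c$ be jointly
continuous, and locally Lipschitz in $v\in O$ for each $\theta$. Call $v$
regular if the vectors $G_\beta(v)$ span $\bbR^c$. For almost every $\theta$,
the map $G(\cdot,\theta)$ has countably many regular zeros if $c=k$, and none
if $c>k$.
\end{lem}

\begin{proof}
The case $c=k=0$ is trivial. Otherwise, cover the regular points by countably
many compact cubes $Q\subset O$, on each of which $c$ fixed vectors
$G_\beta(v)$ form an invertible matrix $H(v)$. It suffices to treat one cube.
Split $\theta=(\theta^1,\theta^2)$, with $\theta^1$ containing these $c$
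coefficients. For fixed $\theta^2$, the equation $G(v,\theta)=0$ reads
\begin{equation*}
\theta^1=\Phi(v):=-H(v)^{-1}G(v,(0,\theta^2))
\end{equation*}
and $\Phi(\cdot)$ is Lipschitz on $Q$. If $c>k$, then $\Phi(Q)$ is a null
set. If $c=k$, almost every $\theta^1$ has finitely many preimages by
\eqref{eq:area}. For each $j$, the set of $\theta$ with at least $j$ zeros in
$Q$ is $\sigma$-compact. The exceptional sets are therefore measurable, and
Fubini's theorem completes the proof.
\end{proof}

For a plan of length $L$ with $x(L)=0$, define $\lambda(L):=p$ and
\begin{subequations}\label{eq:adjoint}
\begin{align}
\lambda(k)&:=\nabla_x\ell_\theta(y(k))+f_x(y(k))'\lambda(k+1)\\
g(k)&:=\nabla_u\ell_\theta(y(k))+f_u(y(k))'\lambda(k+1)
\end{align}
\end{subequations}
We call the plan an \emph{extremal} if each $g(k)$ is orthogonal to the face
of $\bbU$ that contains $u(k)$ in its relative interior. Extremals depend on
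the terminal conditions only through $p$. If \eqref{eq:p} holds, every
landing plan for $\ell_\theta$ is an extremal. Indeed, nearby plans are
interior, so its inputs minimize $V_L(x,\cdot)$ locally on $\bbU^L$, and
$g(k)$ is the gradient of this function with respect to $u(k)$.

\begin{lem}[Generic extremals]\label{lem:generic}
Let Assumptions~\ref{as:cont} and \ref{as:smooth} hold, and fix
$\varepsilon>0$ and $p$. For almost every $\theta$:
\begin{enumerate}
\item[(a)] There are countably many extremals.
\item[(b)] For every nonempty finite list of nonzero pairs, each occurring in
some extremal, the sum of $\ell_\theta$ over the list is nonzero. Repetitions
are allowed.
\item[(c)] No extremal of length $L\geq2$ satisfies $y(0)=(0,0)$,
$u(1)\neq0$, and $x(k)\neq0$ for all $1<k<L$.
\end{enumerate}
\end{lem}

\begin{proof}
A pair may occur several times, and the cost cannot be perturbed separately
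at these occurrences. We therefore assign unknowns and equations only to
distinct pairs.

\emph{Charts.} A \emph{configuration} is a finite list of plans that end at
the origin. Enumerate its distinct nonzero pairs as $y_1,\dots,y_r$, with
inputs $v_1,\dots,v_r$. Its \emph{type} records the lengths of the plans, the
index of the pair at each position (zero for the pair $(0,0)$), and the faces
$F_i$ of $\bbU$ that contain $v_i$ in their relative interiors. There are
countably many types. For a fixed type, $v=(v_1,\dots,v_r)$ lies in an open
subset of an affine space of dimension $n_v:=\sum_i\dim F_i$.

Fix a configuration and vary $v$ in this affine space. Use the input $v_i$ at
every position with index $i\geq1$, and the input zero at positions with
index zero. Since $f_x$ is invertible, the implicit function theorem solves
$f(x(k),u(k))=x(k+1)$ backward from the origin along each plan. This gives
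all states as $C^1$ functions of $v$ on a neighborhood, which we call a
chart. By local uniqueness, the chart contains every sufficiently close
configuration of the same type. At other points of the chart, positions with
the same index may have different states, which does not matter.

The configurations of one type form a subset of a Euclidean space. Hence,
countably many charts cover all configurations. These charts do not depend on
$\theta$.

\emph{Equations.} On a chart, select one position for each index $i\geq1$.
Let $G(v,\theta)\in\bbR^{n_v}$ collect the components of $g$ along $F_i$ at
the selected positions. It vanishes at every configuration of this type that
consists of extremals. By \eqref{eq:adjoint} and Assumption~\ref{as:smooth},
$G$ has the form required in Lemma~\ref{lem:sard}.

Let $v$ represent a configuration of the given type. The span of the
$G_\beta(v)$ is obtained by evaluating $G$ with $p$ replaced by zero and
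$\ell_\theta$ replaced by an arbitrary polynomial $\psi$ without terms of
degree below three. Such a polynomial has zero value and gradient at $(0,0)$.
Its values and gradients at $y_1,\dots,y_r$ can be prescribed freely: write
$\psi(y)=|y|^4\psi_0(y)$ and apply Hermite interpolation to $\psi_0$.

\emph{Proof of (a).} Prescribe $\nabla_x\psi(y_i)=0$ for all $i$. All
costates are then zero, and $g$ equals the arbitrary vector
$\nabla_u\psi(y_i)$ at the selected position with index $i$. Thus, $v$ is
regular. By Lemma~\ref{lem:sard}, for almost every $\theta$, each chart for a
single plan contains countably many extremals of its type.

\emph{Proof of (b).} Fix nonnegative integers $n_1,\dots,n_r$, not all zero.
Append to $G$ the component $\sum_in_i\ell_\theta(y_i)$, in which $y_i$ is
evaluated at its selected position. Choose $\psi$ with value one and gradient
zero at every $y_i$. It gives zero in the first $n_v$ components and
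$\sum_in_i>0$ in the last. Together with the choices in (a), this shows that
$v$ is regular for $n_v+1$ equations. By Lemma~\ref{lem:sard}, there is no
regular zero for almost every $\theta$. Any violation of (b) gives such a
zero for one of countably many charts and integer vectors.

\emph{Proof of (c).} Consider a configuration that consists of one plan of
the form in (c). Since $\pm e\in\bbU$, both points lie in the face that
contains $0$ in its relative interior. An extremal must therefore satisfy
$e'g(0)=0$, and we append this component to $G$. The pair $y(1)=(0,u(1))$
occurs only at position one. Prescribe $\nabla_x\psi=Be$ at this pair, and
set all other values and partial gradients at $y_1,\dots,y_r$ to zero. Then
$\lambda(k)=0$ for $k\geq2$ and $g(k)=0$ for $k\geq1$, so the first $n_v$
components vanish. However, $\lambda(1)=Be$ and $e'g(0)=|Be|^2>0$. Again $v$
is regular for $n_v+1$ equations, and Lemma~\ref{lem:sard} excludes these
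extremals for almost every $\theta$.
\end{proof}

\begin{pf}[Proof of Theorem~\ref{thm:generic}]
Choose $\theta$ as in Lemma~\ref{lem:generic}. Suppose that $N$ is profitable
and $\eta_N=0$. Landing plans are extremals, so there are countably many, and
Lemma~\ref{lem:cycle} gives a cycle of total cost zero. Since
$\ell_\theta(0,0)=0$, Lemma~\ref{lem:generic}(b) implies that every pair in
this cycle is $(0,0)$. Hence, some landing plan $z$ of length $N$ begins with
$(0,0)$. Its cost is negative because $N$ is profitable, so $z$ is not the
zero plan.

Cut $z$ into loops at each visit of its state to the origin. One loop is the
single pair $(0,0)$, and another begins with a nonzero input. Reordering the
loops does not change the initial state, terminal state, or cost, so it gives
another landing plan. Place these two loops last, with $(0,0)$ first. By
Lemma~\ref{lem:landing}(b), the tail formed by these two loops is a landing
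plan and hence an extremal. This contradicts Lemma~\ref{lem:generic}(c).
Since $\eta_N\geq0$, we conclude that $\eta_N>0$. \hspace{\fill}\qed
\end{pf}

\begin{rem}[Errors in the cost]
Suppose that the stage cost changes by at most $c$ on $\calX_N\times\bbU$
while the terminal conditions are kept. Every new $\delta$-trajectory is an
old $(\delta+2Nc)$-trajectory, so its average cost is at most
$J_N(\delta+2Nc)+c$. For a fixed horizon, a positive surplus therefore also
survives all sufficiently small changes of the cost.
\end{rem}

\subsection{A fragile surplus}

The exceptional set in Theorem~\ref{thm:generic} can be nonempty. The
following example adapts the waiting phenomenon of \citet{muller2016} to a
smooth problem with terminal conditions. Here, it is the disturbance that
makes waiting optimal.

\begin{prop}[Fragile surplus]\label{prop:fragile}
There is a smooth scalar problem that satisfies Assumptions~\ref{as:cont},
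\ref{as:term}, and \ref{as:smooth} with $\mu>0$ and has the following
properties. The origin is the unique optimal steady state, and every $N\geq2$
is profitable. For every odd $N\geq3$, there is an optimal control law whose
average cost from $x=0$ is $-1=\min\ell$ for $w=0$, but $4w^2>0$ for every
sufficiently small constant $w\neq0$. In particular, $\eta_N=0$.
\end{prop}

\begin{proof}
Take $x^+=x+u+w$, $\bbX=\bbR$, $\bbU=[-2,2]$, and $\bbW=[-1,1]$. With
$v:=x+u$, define
\begin{align*}
W_{00}&:=4x^2+4v^2\\
W_{01}&:=-1+8x^2+4(v-1)^2\\
W_{10}&:=-1+4(x-1)^2+4v^2
\end{align*}
Use a partition of unity to define $\ell$ as a smooth convex combination of
these functions with $\ell=W_{ij}$ near $(x,v)=(i,j)$. Then
$\ell\geq\min W_{ij}\geq-1$. At steady states, $v=x$ and
$\ell\geq\min\{8x^2,1\}$. For small $\tau$, Assumption~\ref{as:term} holds
with $V_s=x^2$, $V_f=8x^2$, $\kappa_f(x)=-x$, $\alpha(s)=s^2$, and $\mu=4$.
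The path $0,1,0$ costs $-2$, so every $N\geq2$ is profitable.

Let $N\geq3$ be odd. Label step $k$ of a plan by indices $i_kj_k$ that attain
$\min W_{ij}$, and set $i_N:=0$. In the resulting lower bound on $V_N$, each
state $x(k)$ with $k\geq1$ contributes at least
\begin{equation}\label{eq:junction}
4(x(k)-j_{k-1})^2+4(x(k)-i_k)^2
\end{equation}
If $j_{k-1}\neq i_k$ for some $k$, the plan therefore costs at least $2-N$.
If all labels match and $i_0=0$, some label is $00$ because $N$ is odd.

Let $|w|$ be small. From $x=w$, plans with matching labels that begin with
$00$, $01$, and $10$ cost at least
\begin{equation*}
1-N+4w^2,\quad 1-N+8w^2,\quad 4(1-w)^2-N
\end{equation*}
respectively. The first two bounds are attained by setting $x(k)=j_{k-1}$ and
using $00$ once. Thus, $v=1$ is an optimal first move at $x=0$. At
$x=w\neq0$, every optimal plan begins with $00$, and \eqref{eq:junction}
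forces $v=0$. From $x=1+w$, the same bounds show that the optimal cost is
$4w^2-N$, and they again force $v=0$.

Choose an optimal control law with $v=1$ at $x=0$. The nominal closed loop is
$0,1,0,1,\dots$, with average cost $-1$. For constant $w\neq0$, it is
$0,1+w,w,w,\dots$, with average cost $4w^2$.
\end{proof}

\section{Designing for a horizon-independent surplus}

Theorem~\ref{thm:generic} does not decide whether a given cost is
exceptional, and its margin may depend on $N$. We now give two ways to remove
both restrictions. Neither theorem below requires
Assumption~\ref{as:smooth}, so nonsmooth penalties are allowed. The first
concerns the unmodified controller.

\begin{thm}[Horizon-independent surplus]\label{thm:uniform}
Let Assumptions~\ref{as:cont} and \ref{as:term} hold with $\mu>0$, and let
$M$ be profitable. If $M=1$, or if there is at most one landing plan of
length one, then $\inf_{N\geq M}\eta_N>0$.
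\end{thm}

\begin{proof}
First suppose that the horizon one is profitable, with input $v$. By
continuity, there exist $r,c>0$ such that $V_s(f(x,v))\leq\tau-c$ and
\begin{equation*}
V_f(x)-\ell(x,v)-V_f(f(x,v))\geq c
\end{equation*}
for $x\in\bbX_f$ with $|x|\leq r$. Set $\kappa(x):=v$ for these $x$ and
$\kappa(x):=\kappa_f(x)$ elsewhere. Lemma~\ref{lem:dec} gives
$\eta_N\geq\min\{c,\mu\alpha(r)\}$ for all $N$.

Otherwise, $(0,0)$ is a landing plan of length one, and by hypothesis it is
the only one. Repeated use of Lemma~\ref{lem:landing}(b) and (c) shows that a
landing plan of length $M$ must be the zero plan. Since $M$ is profitable,
there is no landing plan of length $M$ at all. By compactness and
Lemma~\ref{lem:landing}(a), there is an $r>0$ such that every $r$-optimal
plan of length $M$ has $|x(M)|\geq r$. By Lemma~\ref{lem:landing}(b), every
$r$-optimal plan of length $N\geq M$ has $|x(N)|\geq r$. Lemma~\ref{lem:dec}
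with $\kappa=\kappa_f$ gives $\eta_N\geq\mu\alpha(r)$.
\end{proof}

Passing a uniform gain from one horizon to all longer horizons is analogous
to the monotone bounds for value iteration in \citet{odoni1969}. The
uniqueness condition holds for the following classes of problems, with no
convexity in the state.

\begin{lem}[Unique landing]\label{lem:unique}
Let Assumptions~\ref{as:cont} and \ref{as:term} and \eqref{eq:p} hold, and
let $\bbU$ be convex. There is at most one landing plan of length one in each
of the following cases.
\begin{enumerate}
\item[(a)] $f(x,u)=f_0(x)+Bu$ and $\ell(x,u)=\ell_1(x)+\ell_2(u)$, with
$f_0(\cdot)$ injective and $\ell_2(\cdot)$ strictly convex.
\item[(b)] The model is $\dot x=F_0(x)+F_1(x)u$, sampled with a zero-order
hold and period $\Delta$, and $\ell=\int_0^\Delta L(x(t),u)\,dt$. The
functions $F_0,F_1,L$ are smooth and $\nabla^2_{uu}L(0,u)\succ0$ on $\bbU$.
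Moreover, $|p|\leq c$ and $\Delta\leq\Delta_0$, in which $\Delta_0>0$ depends
only on $c,F_0,F_1,L$, and $\bbU$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(x,u)$ be a landing plan and let $v\in\bbU$. The plan $(x,u+s(v-u))$ is
interior for small $s>0$.

In case (a), comparison with this plan and convexity give
\begin{equation*}
s\big(\ell_2(v)-\ell_2(u)+p'B(v-u)\big)+o(s)\geq0
\end{equation*}
Thus, $u$ is the unique minimizer of $\ell_2(v)+p'Bv$ on $\bbU$. The equation
$f_0(x)=-Bu$ then determines $x$.

In case (b), $x=\xi_\Delta(u)$ is found by integrating backward from the
origin with input $u$. Define $H:=L+p'(F_0+F_1u)$, so that
\begin{equation}\label{eq:ham}
\frac{\ell(x,u)+p'(f(x,u)-x)}{\Delta}=\int_0^1H(x(s\Delta),u)\,ds
\end{equation}
Let $\Gamma_\Delta(u)$ be the partial gradient of \eqref{eq:ham} in $u$,
evaluated at $x=\xi_\Delta(u)$. The comparison gives
$\Gamma_\Delta(u)'(v-u)\geq0$ for all $v\in\bbU$. The map $\Gamma$ is smooth
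in $(\Delta,u,p)$ up to $\Delta=0$, where its Jacobian in $u$ is
$\nabla_{uu}^2L(0,u)\succ0$. For small $\Delta$, it is therefore strictly
monotone on $\bbU$ for all $|p|\leq c$. Two landing inputs satisfy
$(\Gamma_\Delta(u_1)-\Gamma_\Delta(u_2))'(u_1-u_2)\leq0$, so they coincide,
as do their states.
\end{proof}

The bound on $p$ in (b) is natural. If $H$ is stationary at the origin for
some $p$, then \eqref{eq:ham} shows that the design in
Remark~\ref{rem:design} yields this same $p$ for every $\Delta$.

For other problems, we can make postponement costly. Increasing stage weights
are used to prove stability in \citet{alamir2018}, and a linear discount is
used to prevent waiting in \citet{schwenkel2024}. We keep the economic stage
costs and add a small increasing penalty on the last $M+1$ predicted states.
For $N\geq M$, define
\begin{multline*}
R(z):=\sum_{j=1}^{M}j\,\alpha(|x(N-M-1+j)|)\\+(M+1)V_s(x(N))
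\end{multline*}
Let $\eta_N^\rho$ be the robust surplus of the controller that minimizes
$V_N+\rho R$. Performance is still measured by $\ell(\cdot)$.

\begin{thm}[Penalizing postponement]\label{thm:ramp}
Let Assumptions~\ref{as:cont} and \ref{as:term} hold, with $\mu=0$ allowed.
Suppose that $\ell(0,u)\geq0$ for all $u\in\bbU$ with $f(0,u)=0$, and let $M$
be profitable. Then $\inf_{N\geq M}\eta_N^\rho>0$ for every sufficiently
small $\rho>0$.
\end{thm}

\begin{proof}
Let $\bar z$ be an interior plan of length $M$ from the origin with negative
cost. Take any $\rho>0$ with $V_M(\bar z)+\rho R(\bar z)<0$. Define
\begin{equation*}
D(z):=\sum_{k=N-M}^{N}\alpha(|x(k)|)
\end{equation*}
Consider the candidate $z^+(0)$ from Lemma~\ref{lem:dec} with
$\kappa=\kappa_f$. The shift lowers the weights of $x(N-M),\dots,x(N-1)$ in
$R$ by one and adds the term $M\alpha(|x(N)|)$. By \eqref{eq:Vs}, it lowers
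the last term of $R$ by at least $(M+1)\alpha(|x(N)|)$. Hence,
$R(z^+(0))\leq R(z)-D(z)$. Since $R$ is continuous, the proof of
Lemma~\ref{lem:dec} gives robust feasibility and \eqref{eq:dec} for
$V_N+\rho R$, with $\rho D(z_t)$ in place of $d(x_t(N))$.

We claim that there is an $r>0$ such that $D(z)\geq r$ for all plans of
length $M$ that are $r$-optimal for $V_M+\rho R$. Otherwise, compactness
gives a limit plan $z$ whose states are all zero. By hypothesis,
$V_M(z)+\rho R(z)\geq0$. The argument for Lemma~\ref{lem:landing}(a) gives
$V_M(z)+\rho R(z)\leq V_M(\bar z)+\rho R(\bar z)<0$, a contradiction.

Both $R$ and $D$ depend only on the tail of length $M$. For $N\geq M$, this
tail of an $r$-optimal plan is therefore $r$-optimal, and $D(z)\geq r$.
Averaging the cost decrease gives $\eta_N^\rho\geq\rho r$.
\end{proof}

\section{Example: CSTR}

We compute an explicit surplus for the stirred-tank reactor of
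\citet{diehl2011}, with the disturbance used in \citet{mcallister2024}:
\begin{align*}
\dot c_A&=\tfrac{q}{10}(1+w-c_A)-0.4c_A\\
\dot c_B&=-\tfrac{q}{10}c_B+0.4c_A
\end{align*}
The flow rate $q\in[0,10]$ and the disturbance $|w|\leq\bar w\leq0.2$ are
held constant over samples of length $0.25$. The economic cost per sample is
$-2qc_B+q/2$. At the best steady state, $c_A=c_B=1/2$ and $q=4$, it equals
$-2$.

Set $a:=c_A-1/2$, $s:=c_A+c_B-1$, $E_a:=\exp(-(q+4)/40)$, and
$E_s:=\exp(-q/40)$. The sampled system and the shifted cost are
\begin{align*}
a^+&=E_aa+(1-E_a)\left(\frac{q(1+w)}{q+4}-\frac12\right)\\
s^+&=E_ss+(1-E_s)w\\
\ell&=2-q/2+2q(a-s)
\end{align*}
We take $\bbX$ to be the invariant set defined by $0\leq c_A\leq1$,
$c_B\geq0$, and $|s|\leq\bar w$. Choose $V_s=a^2+s^2$ and
$\tau>\max_{\bbX}V_s$, so that all plans are interior. Let
\begin{equation*}
V_f=\frac{8a}{1-\exp(-0.2)}-\frac{8s}{1-\exp(-0.1)}
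\end{equation*}
In the original coordinates, its gradient is $(-39.9,-84.1)$ to the precision
shown. Thus, $V_f$ is the linear part of the terminal cost in
\citet{mcallister2024}. With the terminal law $q=4$,
Assumption~\ref{as:term} holds with $\mu=0$ and equality in \eqref{eq:Vf}.

The horizon one is profitable here, and we can bound the slack in
Lemma~\ref{lem:dec} directly. For $q=0$ and $q=10$ it is, with coefficients
rounded to four decimals,
\begin{align*}
d_0&=0.0999+4.1998a\\
d_{10}&=0.2072-6.9669a+1.4045s
\end{align*}
The convex combination that eliminates $a$ is $0.1403+0.5282s$. Choosing the
better of these two inputs as $\kappa(\cdot)$ gives $d\geq0.14-0.53\bar w$ on
$\bbX$.

For fixed inputs, $V_N$ is affine in $(a,s)$. The coefficients of $a$ and
$-s$ follow the backward recursions $\lambda\mapsto2q+E_a\lambda$ and
$\lambda\mapsto2q+E_s\lambda$. The function $2q/(1-E_s)$ increases with $q$,
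and $E_a\leq E_s$. Hence, both recursions preserve the interval $[0,20/c]$,
with $c:=1-\exp(-1/4)$, and both start in this interval. The disturbance
enters $a^+$ and $s^+$ with factors in $[0,c]$. Its two contributions to the
cost have opposite signs, so it changes the candidate cost by $b_tw_t$, in
which $|b_t|\leq20$ and $b_t$ depends only on $z_t$.

With exact optimization, \eqref{eq:shift} now gives
\begin{multline*}
V_N^0(x_{t+1})\leq V_N^0(x_t)-\ell(x_t,u_t(0))\\
-0.14+0.53\bar w+b_tw_t
\end{multline*}
For every $N\geq1$ and every initial state in $\bbX$, we conclude that:
\begin{enumerate}
\item For all disturbance sequences, the average economic cost is at most
$-2.14+21\bar w$. This is below $-2$ if $\bar w\leq0.006$.
\item For independent zero-mean disturbances and a measurable control law,
$\sum_tb_tw_t$ is a martingale with bounded increments. The average economic
cost is then almost surely at most $-2.14+0.53\bar w$. This is below $-2.03$
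even at the full amplitude $\bar w=0.2$.
\end{enumerate}

\begin{rem}[Sampled cost]
These bounds concern the benchmark cost, which is evaluated at the sampling
instants. For $s=w=0$ and $c_B>0$, the continuous-time model satisfies
\begin{equation*}
\ell=\frac{2(2c_B-1)^2}{c_B}+\frac{d}{dt}\left(20c_B-5\ln c_B\right)
\end{equation*}
Thus, the time-integrated cost has no nominal surplus on this invariant line.
The surplus in this benchmark comes from sampling the cost.
\end{rem}

\section{Future extensions}

We do not know whether $\inf_{N>N_0}\eta_N>0$ for almost every cost under the
assumptions of Theorem~\ref{thm:generic} alone. It is also open what fraction
of the best achievable surplus the standard controller secures. Finally, the
proof uses the fixed terminal costate $p$, so terminal equality constraints
need a different argument. Periodic references and policy-guided terminal
conditions raise the same question of when a guarantee of doing no worse than
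a baseline can be made strict.

\end{document}
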